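# Approximating RLT Bounds for Box-Constrained Quadratic Programs Is EXP-Hard When the Order Is Part of the Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Tuncbilek proved that the Reformulation-Linearization Technique (RLT), applied directly to a polynomial program, gives a bound at least as tight as the one obtained after quadrification. We ask whether the direct bound can be estimated by some much cheaper computation. Let $f$ be a multilinear quadratic with integer coefficients on the unit box, and let $\|f\|$ be the sum of their absolute values. Let the order $\delta$ be part of the input. For every fixed $0<\eta<1$ and integer $C\ge1$, we prove that it is EXP-complete to distinguish two cases: RLT of order $\delta$ is exact, or the Lasserre relaxation of order $\delta^C$ has a gap of at least $\|f\|^{1-\eta}$. This holds with all numbers written in unary. Estimating any bound between these two relaxations to within a third of that gap therefore takes time exponential in a power of the input length, with no complexity assumption. The all-encompassing quadrified bound of the same problems is computable in polynomial time.

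**Key words:** Polynomial programming, reformulation-linearization technique, Sherali–Adams and Lasserre hierarchies, hardness of approximation, no-signaling proofs.

## 1. Introduction

This paper concerns the cost of estimating relaxation bounds for the problem

$$\text{Minimize }\{f(x): x\in[0,1]^N\},$$

where $f$ is a multilinear quadratic with integer coefficients. We write $\|f\|$ for the sum of the absolute values of the coefficients, and $\nu[\cdot]$ for an optimal value. The RLT relaxation of order $\delta\ge2$ [19, 20] optimizes over linear functionals $L$ on the polynomials of degree at most $\delta$:

$$\mathbf{LP}_\delta(f):\quad \text{Minimize }\Big\{L(f): L(1)=1,\ L\Big(\prod_{j\in J_1}x_j\prod_{j\in J_2}(1-x_j)\Big)\ge0\ \ \forall\,|J_1|+|J_2|\le\delta\Big\}.\tag{1}$$

Indices may be repeated. Using only the products of exactly $\delta$ bound factors gives the same relaxation [21, Proposition 3].

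The minimum of $f$ is attained at a vertex, so the 0–1 semidefinite relaxation of Shor and Lasserre [22, 13] is also valid. Here $L$ acts on polynomials of degree at most $2D$ and vanishes on the multiples of each $x_j^2-x_j$:

$$\mathbf{SDP}_D(f):\quad\text{Minimize }\{L(f):L(1)=1,\ L(p^2)\ge0\ \ \forall\,\deg p\le D\}.\tag{2}$$

A product of bound factors equals its own square at 0–1 points. Hence $\nu[LP_\delta(f)]\le\nu[SDP_D(f)]\le\min f$ whenever $\delta\le D$.

Sherali and Tuncbilek [21] asked what is given up by rewriting a polynomial program as a quadratic one before applying RLT. They showed that even all quadrifications together are dominated by the direct relaxation. The direct relaxation is large, and later work has sought to retain its strength at lower cost, by filtering constraints [4] or by reducing the degree [5]. The question behind these efforts is whether any method can obtain approximately the direct bound with much less work.

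Two lines of research come close to this question. Kolaitis and Panttaja [11] and Berkholz [3] proved EXP-completeness for local consistency and for resolution width. Those are exact decision problems, and the results give no gap in the value of a relaxation. Kalai, Raz and Rothblum [10] constructed no-signaling proof systems for EXP, which do give a gap; see also Kalai, Raz and Regev [9]. However, the corresponding program has a variable for every possible question, so it is already exponentially large before it is relaxed. Lower bounds for extended formulations, such as those of Kothari and Lin [12], limit the size of a formulation and do not bound the running time of arbitrary algorithms.

We prove that it is EXP-complete to distinguish

$$\nu[LP_\delta(f)]=\min f\qquad\text{from}\qquad \nu[SDP_{\delta^C}(f)]\le\min f-\|f\|^{1-\eta}.$$

Here $\eta$ and $C$ are fixed, while $\delta$ and the coefficients are given in unary (Theorem 1). The hardness is therefore not a matter of numerical precision. We know of no published result of this kind for either hierarchy.

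The proof compresses the proof system of [10] to polynomial size. Its answers are stored as parities of a small set of bits, following Razborov's recycling of variables [16]. The main difficulty is that a short objective cannot list the verifier's exponentially many random strings. We let the relaxation choose the string, and charge it for any departure from a uniform choice independent of the answers. The new ingredient is a semidefinite solution that pays almost none of this charge, although actual points pay in full (Proposition 5). Certifying randomness by no-signaling constraints is an idea from Barrett, Hardy and Kent [2]. Our use of symmetry and of polynomial extrapolation in a count draws on Grigoriev [6], Aaronson and Shi [1], and Potechin [15].

## 2. Encoding a Computation as a Quadratic Program

We use two published results. In a one-round game with several provers, a *strategy* assigns a distribution of answer tuples to each tuple of questions. It is *no-signaling* if the joint distribution of the answers of any set of provers depends only on the questions put to that set.

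**FACT A** (Kalai, Raz and Rothblum [10]). *Every language $\Pi$ in EXP has a one-round proof system with polynomially many provers and a randomized polynomial-time verifier, with the following properties. If $w\in\Pi$, some deterministic provers, each seeing only its own question, are accepted with probability 1. If $w\notin\Pi$, every no-signaling strategy is rejected with probability at least $1/2$.*

**FACT B** (Guruswami, Umans and Vadhan [8]). *For $K\le2^k$ there is a map $\Gamma:\{0,1\}^k\times[\Delta]\to[M]$, computable in time polynomial in $k$, with $\Delta\le k^{O(1)}$ and $M\le\Delta^2K^2$, such that $|\Gamma(U\times[\Delta])|\ge\frac34\Delta|U|$ whenever $|U|\le K$.*

Fix $\Pi$ and a word $w$. Choose $k\ge|w|$, polynomial in $|w|$, with three properties: the verifier's random string is $a\in\{0,1\}^k$; the answers have at most $k$ bits in total; and each triple (prover, question, position in the answer) has a name $q\in\{0,1\}^k$. By padding, $k$ may be assumed to exceed any given constant. Deterministic provers are then described by a table $\pi:\{0,1\}^k\to\{0,1\}$.

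The construction has four steps. The parameters $n,m,K$ are fixed afterwards.

**Step 1** (*Memory*). Introduce bits $z_1,\dots,z_M$. They define the table

$$\pi_z(q)=\bigoplus_{j\in[\Delta]}z_{\Gamma(q,j)}.$$

Let $\rho_a(z)$ be 1 if the verifier rejects $\pi_z$ on the random string $a$, and 0 otherwise. With $\sigma=k\Delta$, we can write

$$\rho_a(z)=\rho(a;z_{\mu_1(a)},\dots,z_{\mu_\sigma(a)}),$$

where $\rho$ and the addresses $\mu_r(a)$ are computable in time polynomial in $k$.

**Step 2** (*Cells*). Regard $\{0,1\}^k$ as the vertex set of the cube graph. An edge $e$ of direction $i$ has endpoints $e_0$ and $e_1$, whose $i$th bits are 0 and 1.

There is one layer called the *hub*, and there are layers $(i,l)$ for $i\in[k]$ and $l\in[m]$. Each layer has $n$ cells. A cell is either blank or has a content of the following kind.

- A hub cell holds a label $a\in\{0,1\}^k$ and $k$ pointers. Pointer $i$ names a cell of layer $(i,1)$ if $a_i=0$, and a cell of layer $(i,m)$ if $a_i=1$.
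- A cell of layer $(i,l)$ holds as its label an edge of direction $i$. It also holds a backward pointer into $(i,l-1)$ and a forward pointer into $(i,l+1)$. Either pointer may be void. Both $(i,0)$ and $(i,m+1)$ mean the hub.

Each cell is encoded by its own string of bits, and invalid strings are read as blank. Let $T_a$ count the hub cells labeled $a$, and put $T=\sum_aT_a$.

Fix an edge $e$ of direction $i$. Its *level* $l$, for $1\le l\le m$, consists of the cells of $(i,l)$ labeled $e$. Its levels $0$ and $m+1$ consist of the hub cells labeled $e_0$ and $e_1$, respectively. Cells at consecutive levels are *linked* if they point to each other.

Let $n_l$ count the cells at level $l$, and let $b_l$ count the links between levels $l$ and $l+1$. The numbers of *open ends* are

$$O_e=\sum_{l=0}^m\big[(n_l-b_l)+(n_{l+1}-b_l)\big],\qquad O=\sum_eO_e.\tag{3}$$

**Step 3** (*Rejections*). Give each hub cell $j$ further bits $\zeta_j=(\zeta_{j1},\dots,\zeta_{j\sigma})$, meant as copies of memory bits. With brackets denoting indicators, put

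$$R=\sum_{j,a}[\text{hub cell }j\text{ has label }a]\Big(\rho(a;\zeta_j)+\sum_{r=1}^\sigma[\zeta_{jr}\ne z_{\mu_r(a)}]\Big),$$

$$\varphi=4(2O+2R-T).\tag{4}$$

**Step 4** (*Reduction to a Quadratic*). The function $\varphi$ is a combination, with bounded integer weights, of polynomially many small Boolean circuits. For $T$ this is clear. The function $O$ equals $kT$, plus twice the number of occupied cells outside the hub, minus twice the number of links. For $R$, use one circuit per hub cell for the term $\rho$. Then use one circuit for each $(j,r,\mu)$, testing that cell $j$ has a label $a$ with $\mu_r(a)=\mu$ and that $\zeta_{jr}\ne z_\mu$. By negating circuits and adding a constant, make all weights positive.

Write each circuit with NAND gates and introduce a variable for each gate. A gate with inputs $u,v$ and output $y$ receives Rosenberg's penalty [17],

$$uv+(1-y)(3-2u-2v).$$

At 0–1 points this is zero if $y=1-uv$, and at least 1 otherwise. Replace each circuit by its output variable plus its penalties, reducing squares by $u^2=u$. At every 0–1 point the replacement is at least the value of the circuit, with equality when all gates are correct. The resulting multilinear quadratic is $f$.

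As long as $n,K\le2^{k-1}$, there is a polynomial $\delta=\delta(k)$, independent of $n,m,K$, that exceeds both of the following:

- the number of inputs and gates of each circuit;
- the number of bits in two cells, plus $2\sigma$.

Given the integer $C\ge1$, set

$$D=\delta^C,\quad d=4D,\quad m=6d,\quad A=2^{11}kd^8,\quad n=2A,\quad K=8\delta D.\tag{5}$$

These numbers are polynomial in $k$, so $n,K\le2^{k-1}$ for large $k$. Thus $f$ is constructed in polynomial time, and $\|f\|$ is polynomially bounded.

## 3. Exactness of LP$_\delta(f)$ for Words Outside the Language

We identify a function of bits with its multilinear polynomial. A nonnegative function of at most $\delta$ bits is a nonnegative combination of bound-factor products. Hence every $L$ feasible in (1) satisfies

$$L(g)\ge0\quad\text{if }g\ge0\text{ depends on at most }\delta\text{ bits}.\tag{6}$$

Let $P(a,a')$ be the path in the cube from $a$ to $a'$ that corrects the bits in the order $1,\dots,k$. An edge of direction $i$ lies on this path exactly when $a_i\ne a_i'$, the earlier bits of $a'$ agree with the edge, and the later bits of $a$ agree with it. Each edge therefore lies on $2^k$ of the paths, and

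$$2^{-k}\sum_{a,a'}\ \sum_{e\in P(a,a')}O_e=O.\tag{7}$$

**PROPOSITION 1.** *For each edge $e$, the functions $O_e$ and $O_e\pm(T_{e_0}-T_{e_1})$ are sums of nonnegative functions of at most two cells. Moreover, $\min f=0$, whether or not $w\in\Pi$.*

*Proof.* The difference $n_l-b_l$ counts the cells at level $l$ that have no link to level $l+1$. Splitting this count according to the cell and the value of its pointer gives indicators that involve at most two cells. The same applies to $n_{l+1}-b_l$. The first assertion follows from (3) and

$$T_{e_0}-T_{e_1}=\sum_{l=0}^m\big[(n_l-b_l)-(n_{l+1}-b_l)\big].$$

In particular, $|T_{e_0}-T_{e_1}|\le O_e$ at every 0–1 point. By (7),

$$\sum_a|T_a-2^{-k}T|\le O.$$

Since $n\le2^{k-1}$, at least half of the $T_a$ vanish, so $O\ge T/2$. Thus $f\ge\varphi\ge0$ at all vertices of the box, and $f\ge0$ throughout the box. Blank cells with correct gates give $f=0$. ∎

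**PROPOSITION 2.** *If $w\notin\Pi$, then $\nu[LP_\delta(f)]=0$.*

*Proof.* Let $L$ be feasible. Applying (6) to each circuit gives $L(f)\ge L(\varphi)$. For fixed $j$ and $a$, the parenthesis in the definition of $R$ is at least $\rho_a(z)$. So (6) also gives

$$L(R)\ge\sum_aL(T_a\rho_a).\tag{8}$$

We claim that

$$2^{-k}\sum_aL(T\rho_a)\ge\tfrac12L(T).\tag{9}$$

This is clear if $L(T)=0$. Otherwise, by (6), the functional $g\mapsto L(Tg)/L(T)$ defines a probability distribution on every set of at most $\sigma$ memory bits. These distributions have consistent marginals. Given any tuple of questions, sample the memory bits needed to answer them, and answer according to $\pi_z$. Consistency of the marginals makes this strategy no-signaling, so Fact A gives (9).

Now let $g$ be a 0–1 valued function of at most $\sigma$ memory bits. Proposition 1 and (6) give

$$|L(T_{e_0}g)-L(T_{e_1}g)|\le L(O_eg)\le L(O_e).$$

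Take $g=\rho_a$, sum along $P(a,a')$, and average over $a'$. This yields

$$L(T_a\rho_a)\ge2^{-k}L(T\rho_a)-2^{-k}\sum_{a'}\sum_{e\in P(a,a')}L(O_e).$$

Sum over $a$ and use (7)–(9) to obtain $L(R)\ge\frac12L(T)-L(O)$. Hence $L(f)\ge0$. Since $\min f=0$, the relaxation is exact. ∎

## 4. A Gap for SDP$_D(f)$ for Words in the Language

We construct one functional for the memory and another for the cells, and then take their product. The first is the standard construction of Grigoriev [7] and Schoenebeck [18].

**PROPOSITION 3.** *If $w\in\Pi$, there is a linear functional $\Lambda'$ on the functions of $z$ of degree at most $K/4$ such that $\Lambda'(1)=1$, $\Lambda'(h^2)\ge0$ for $\deg h\le K/8$, and $\Lambda'(\rho_a)=0$ for every $a$.*

*Proof.* Let $\pi$ be a table that is always accepted. For $U\subseteq\{0,1\}^k$, let $\partial U$ consist of the positions hit an odd number of times by $\Gamma$ on $U\times[\Delta]$. If $|U|\le K$, Fact B shows that at least $\Delta|U|/2$ positions are hit exactly once. Thus $|U|\le2|\partial U|$.

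Put $\chi_S=(-1)^{\sum_{\mu\in S}z_\mu}$. For $|S|\le K/4$, define

$$\Lambda'(\chi_S)=(-1)^{\sum_{q\in U}\pi(q)}\quad\text{if }S=\partial U\text{ with }|U|\le K,$$

and let $\Lambda'(\chi_S)=0$ if there is no such $U$. Any such $U$ has size at most $K/2$. It is unique, because the symmetric difference of two candidates has size at most $K$ and empty boundary.

For sets of size at most $K/8$, write $S\sim S'$ if $\Lambda'(\chi_S\chi_{S'})\ne0$. The same size bound shows that this is an equivalence relation. If $S_0$ represents the class of $S$ and $S'$, uniqueness gives

$$\Lambda'(\chi_S\chi_{S'})=\Lambda'(\chi_S\chi_{S_0})\,\Lambda'(\chi_{S'}\chi_{S_0}).$$

The moment matrix is therefore a direct sum of positive semidefinite blocks of rank one.

Finally, $\rho_a$ is a function of at most $k$ entries of $\pi_z$. Its Fourier expansion in those entries shows that $\Lambda'(\rho_a)$ equals its value at the table $\pi$, which is zero. ∎

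We turn to the cells. Let $\mathcal F_r$ be the span of the functions of the contents of at most $r$ cells. It is spanned by the *patterns* of size at most $r$. A pattern of size $r$ is the indicator that $r$ specified cells have specified nonblank contents. A pattern *mentions* its specified cells, the cells to which they are required to point, and the layers of all these cells.

For $a\in\{0,1\}^k$, define two arrangements of cells.

- A *bundle* has one cell in each layer outside the hub. For each $i$, its cells in $(i,1),\dots,(i,m)$ are labeled by the edge of direction $i$ at $a$, and are linked consecutively. The two end pointers of each such thread are void.
- A *spider* is a bundle together with one hub cell labeled $a$. That cell is linked to the end of thread $i$ in layer $(i,1)$ if $a_i=0$, and to the end in layer $(i,m)$ if $a_i=1$.

The symmetric group of a layer acts on contents by permuting the cells of that layer and renaming the pointers into it. For integers $0\le s,t\le A$, place $s$ spiders and $t$ bundles for $a$ on disjoint cells, leaving the other cells blank. Then permute all layers independently and uniformly. Write $F_a^H(s,t)$ for the resulting expectation of a function $H$. On these configurations,

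$$T=s,\qquad O=k(s+2t).\tag{10}$$

The direction $(1,-\frac12)$ thus increases $T$ without creating open ends, although it leaves the set of actual configurations. For a polynomial $F(s,t)$, define

$$\mathcal DF=\partial_sF(0,0)-\tfrac12\partial_tF(0,0).$$

The next proposition shows that, as seen from any one layer, this direction can be replaced by a legitimate one. Below, $\mathbb E_a$ is the uniform average over $a$.

**PROPOSITION 4.** *For $H\in\mathcal F_d$, each $F_a^H$ is a polynomial of degree at most $d$. For each layer $\lambda$ there is a set $B_\lambda\subseteq\{0,1\}^k$ with the following property. If $H$ is a combination of patterns of size at most $d$ that all mention $\lambda$, then $F_a^H(0,0)=0$ and*

$$\mathbb E_a\,\mathcal DF_a^H=\mathbb E_a\,[a\in B_\lambda]\,\partial_sF_a^H(0,0).\tag{11}$$

*Proof.* It suffices to consider one nonempty pattern. Call a map from its mentioned cells into the un-permuted configuration *valid* if it preserves layers and respects the prescribed labels and pointers, including void ones. The probability of the pattern is the number of injective valid maps, divided by a product of falling factorials of $n$. This divisor does not depend on $a,s,t$.

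Consider the partitions of the mentioned cells in which each class lies within one layer. By Möbius inversion, the number of injective valid maps is a fixed linear combination, over these partitions, of the numbers of valid maps that are constant on classes.

For a given partition, form the graph whose vertices are the classes and whose edges are the prescribed pointers. The number of valid maps factors over its components. A component $Q$ must be mapped into a single spider or a single bundle, and each of these has at most one cell per layer. So $Q$ contributes a factor

$$\alpha_a(Q)\,s+\beta_a(Q)\,t,\qquad\alpha_a(Q),\beta_a(Q)\in\{0,1\}.$$

There are at least one and at most $d$ components. This proves the assertions about the degree and the constant term.

Only connected graphs $Q$ contribute to the linear term. It remains to show that, for each connected $Q$ meeting $\lambda$,

$$\sum_a\big(\alpha_a-\tfrac12\beta_a\big)=\sum_{a\in B_\lambda}\alpha_a.\tag{12}$$

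If $\lambda$ is the hub, every $\beta_a$ is zero, and we take $B_\lambda=\{0,1\}^k$.

Suppose next that $\lambda=(i,l)$ with $l\le m/2=3d$, and take $B_\lambda=\{a:a_i=0\}$. The pattern mentions at most $3d$ layers of direction $i$. A path in $Q$ starting in $\lambda$ therefore cannot reach $(i,m)$ before visiting the hub. There are two cases.

- *$Q$ meets the hub.* Then every $\beta_a$ is zero. Also, $Q$ has a pointer between the hub and $(i,1)$, so $\alpha_a=0$ unless $a_i=0$. This gives (12).
- *$Q$ does not meet the hub.* Then $Q$ lies in the layers $(i,1),\dots,(i,m-1)$. For each edge $e$ of direction $i$, the spider for $e_1$ and the bundles for $e_0$ and $e_1$ coincide on those layers. Hence $\alpha_{e_1}=\beta_{e_0}=\beta_{e_1}$. The two endpoints of $e$ together contribute $\alpha_{e_0}$ to the left side of (12), as required.

The case $l>m/2$ is symmetric, with $B_\lambda=\{a:a_i=1\}$. ∎

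**PROPOSITION 5.** *There is a linear functional $\Lambda$ on $\mathcal F_d$ such that $\Lambda(1)=1$, $\Lambda(h^2)\ge0$ for all $h\in\mathcal F_{d/2}$, and $\Lambda(2O-T)\le-1/4$.*

*Proof.* For a polynomial $F$ of degree at most $d$, let $|F|_\infty$ be its maximum modulus on $[0,A]^2$. Let $\langle F\rangle$ be its average on the grid $\{0,\dots,A\}^2$. Markov's inequality for polynomials gives

$$|\partial_sF|_\infty,\ |\partial_tF|_\infty\le\frac{2d^2}{A}|F|_\infty.\tag{13}$$

Divide $[0,A]^2$ into squares of integer side $A/(8d^2)$. By (13), $|F|\ge|F|_\infty/2$ on a square containing a maximizer. That square contains at least a fraction $1/(64d^4)$ of the grid. Consequently,

$$|F|_\infty\le128d^4\langle F\rangle\quad\text{if }F\ge0\text{ on the grid}.\tag{14}$$

Put $\kappa=256d^8/A^2$ and define

$$\Lambda_0(H)=\mathbb E_a\big[F_a^H(0,0)+\mathcal DF_a^H+\kappa\langle F_a^H\rangle\big].$$

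To prove positivity on squares, order the layers, and let $P_\lambda$ average over the symmetric group of layer $\lambda$. These operators commute and preserve $\mathcal F_{d/2}$. Each of our random configurations is invariant under all these groups, so the $P_\lambda$ are orthogonal projections for its inner product. For $h\in\mathcal F_{d/2}$, write

$$h=h_*+\sum_\lambda h_\lambda,\qquad h_*=\Big(\prod_\lambda P_\lambda\Big)h,\qquad h_\lambda=\Big(\prod_{\lambda'<\lambda}P_{\lambda'}\Big)(I-P_\lambda)h.$$

The summands are orthogonal for every $a$ and every grid point. Since grid values determine polynomials of degree at most $d$,

$$\Lambda_0(h^2)=\Lambda_0(h_*^2)+\sum_\lambda\Lambda_0(h_\lambda^2).\tag{15}$$

*The terms $h_\lambda$.* A pattern that does not mention $\lambda$ is fixed by $P_\lambda$, and permutations preserve the set of layers that a pattern mentions. Hence $h_\lambda$ is a combination of patterns that mention $\lambda$. The same holds for $h_\lambda^2$, so Proposition 4 applies to $F_a=F_a^{h_\lambda^2}$.

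We have $F_a(0,0)=0$ and $F_a(1,0)\ge0$. Taylor's formula, (13) and (14) give

$$\partial_sF_a(0,0)\ge-\tfrac12|\partial_s^2F_a|_\infty\ge-\frac{2d^4}{A^2}|F_a|_\infty\ge-\kappa\langle F_a\rangle.$$

By (11), $\mathbb E_a\mathcal DF_a\ge-\kappa\,\mathbb E_a\langle F_a\rangle$. Thus $\Lambda_0(h_\lambda^2)\ge0$.

*The term $h_*$.* This function is invariant under all the permutations, so it is constant once $a,s,t$ are given. Hence $F_a^{h_*^2}=p_a^2$, where $p_a=F_a^{h_*}$ has degree at most $d/2$. Markov's inequality gives $|\mathcal Dp_a|\le(d^2/A)|p_a|_\infty$. By (14), $(\mathcal Dp_a)^2\le\kappa\langle p_a^2\rangle$. Therefore

$$\Lambda_0(h_*^2)=\mathbb E_a\big[p_a(0,0)^2+2p_a(0,0)\mathcal Dp_a+\kappa\langle p_a^2\rangle\big]\ge\mathbb E_a\big(p_a(0,0)+\mathcal Dp_a\big)^2\ge0.$$

All terms in (15) are thus nonnegative. Finally, $\Lambda_0(1)=1+\kappa\le2$, while (5) and (10) give

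$$\Lambda_0(2O-T)\le-1+3kA\kappa=-\tfrac58.$$

The functional $\Lambda=\Lambda_0/(1+\kappa)$ has the stated properties. ∎

**PROPOSITION 6.** *If $w\in\Pi$, then $\nu[SDP_D(f)]\le-1$.*

*Proof.* We substitute, for each variable of $f$, a 0–1 valued function of the cell contents and $z$:

- the memory bits are left as they are;
- the bits of a cell receive a fixed encoding of its content;
- $\zeta_{jr}$ receives $z_{\mu_r(a)}$ if hub cell $j$ has label $a$, and 0 if the cell is blank;
- each gate receives its correct value.

Each of these functions involves at most two cells. Once their contents are fixed, it involves at most $\sigma+1\le\delta$ memory bits. A polynomial $p$ of degree at most $D$ therefore becomes a sum $\sum_ih_ih_i'$, where $h_i\in\mathcal F_{2D}=\mathcal F_{d/2}$ and $h_i'$ has degree at most $\delta D=K/8$ in $z$.

Define $L$ on polynomials of degree at most $2D$ by substituting and then applying $\Lambda\otimes\Lambda'$. Then $L(1)=1$, and $L$ vanishes on the multiples of each $x_j^2-x_j$. Also,

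$$L(p^2)=\sum_{i,j}\Lambda(h_ih_j)\Lambda'(h_i'h_j')\ge0,$$

because this is the inner product of two positive semidefinite matrices. So $L$ is feasible.

The substitution turns $f$ into $\varphi$, and turns $R$ into $\sum_aT_a\rho_a$. Proposition 3 shows that the latter has value zero. Proposition 5 now gives $L(f)=4\Lambda(2O-T)\le-1$. ∎

**THEOREM 1.** *Fix $0<\eta<1$ and an integer $C\ge1$. Consider inputs consisting of an order $\delta\ge2$ and a nonzero multilinear quadratic $f$ with integer coefficients, with $\delta$ and the coefficients written in unary. Even under the promise that $\min_{[0,1]^N}f=0$, it is EXP-complete to distinguish*

$$\text{(a)}\ \ \nu[LP_\delta(f)]=0\qquad\text{from}\qquad\text{(b)}\ \ \nu[SDP_{\delta^C}(f)]\le-\|f\|^{1-\eta}.$$

*Proof.* Solving $LP_\delta(f)$ separates the two cases in exponential time.

For hardness, let $\Pi$ be in EXP, and construct $f$ and $\delta$ from $w$ as in Section 2. Let $\hat f$ be the sum of $r=\|f\|^{\lceil1/\eta\rceil}$ copies of $f$ on disjoint variables. Then $\hat f$ has polynomial unary length, $\|\hat f\|=r\|f\|$, and $\min\hat f=0$ by Proposition 1.

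If $w\notin\Pi$, apply Proposition 2 to each copy to obtain (a) for $\hat f$. If $w\in\Pi$, identify the copies and use the functional of Proposition 6. Since $r^\eta\ge\|f\|\ge1$, this gives

$$\nu[SDP_D(\hat f)]\le-r\le-(r\|f\|)^{1-\eta}.\qquad∎$$

## 5. A Complexity Comparison of the Direct and Quadrified Relaxations

Hardness for EXP gives a lower bound on running time without any unproved hypothesis.

**COROLLARY 1.** *Fix $\eta$ and $C$ as in Theorem 1. There is $\gamma>0$ such that no deterministic algorithm running in time $O(2^{S^\gamma})$, where $S$ is the input length, returns for every input of Theorem 1 a number $B$ with*

$$\nu[LP_\delta(f)]-\tfrac13\|f\|^{1-\eta}\le B\le\nu[SDP_{\delta^C}(f)]+\tfrac13\|f\|^{1-\eta}.\tag{16}$$

*No algorithm does so in polynomial space unless PSPACE = EXP.*

*Proof.* Comparing $B$ with $-\frac12\|f\|^{1-\eta}$ separates (a) from (b). By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$. Apply the reduction to that language, and choose $\gamma$ so that $S^\gamma\le|w|$ for all long $w$. The assertion about space follows directly from EXP-hardness. ∎

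The right-hand inequality in (16) holds for a wide class of schemes. On the unit box, the quadrification variables of [21] have bound factors $x^\alpha$ and $1-x^\alpha$. Their products are 0–1 valued at the vertices. Every feasible solution of $SDP_D(f)$ is therefore nonnegative on such products of total degree at most $D$.

It follows that any choice of quadrification, product constraints and sum-of-squares cuts, within total degree $\delta^C$, yields a bound satisfying the right-hand inequality. By Corollary 1, no such scheme can always satisfy the left-hand inequality within the stated time, however adaptively it makes its choices.

We can now compare the two relaxations studied in [21]. These are the direct relaxation $LP(PP)$, whose order is the degree of the program, and the all-encompassing quadrified relaxation $LP(\overline{QPP})$.

**COROLLARY 2.** *Fix $0<\eta<1$. For inputs $(f,\delta)$ as in Theorem 1, introduce a new variable $x_0$ and consider*

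$$\mathbf{PP}:\quad\text{Minimize }\{x_0^\delta+f(x):(x_0,x)\in[0,1]^{N+1}\}.$$

*Then $\nu[LP(\overline{QPP})]$ is computable exactly in polynomial time, whereas estimating $\nu[LP(PP)]$ to within $\frac13\|f\|^{1-\eta}$ is EXP-hard.*

*Proof.* In both relaxations, the linearization of $x_0^\delta$ is nonnegative, and all monomials containing $x_0$ may be set to zero. Thus $\nu[LP(PP)]=\nu[LP_\delta(f)]$, and Theorem 1 gives the hardness.

Let $y_\alpha$ denote the linearization of $x^\alpha$. On the unit box, the constraints of $LP(\overline{QPP})$ have the form

$$0\le y_\alpha\le1,\qquad\max\{0,y_\alpha+y_\beta-1\}\le y_{\alpha+\beta}\le\min\{y_\alpha,y_\beta\}.\tag{17}$$

They include McCormick's inequalities [14] for the products of two distinct variables.

Conversely, take a solution of McCormick's inequalities. Define $y_\alpha$ as the least value assigned to a variable in the support of $\alpha$, or to a product of two distinct such variables. Only $y_{\alpha+\beta}\ge y_\alpha+y_\beta-1$ needs checking. It is clear if the minimum defining $y_{\alpha+\beta}$ is attained within one of the two supports. Otherwise that minimum is attained at a pair $i,j$ with one index in each support, and

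$$y_{ij}\ge y_i+y_j-1\ge y_\alpha+y_\beta-1.$$

So (17) holds, and $\nu[LP(\overline{QPP})]$ is the value of the McCormick relaxation, which has polynomial size. ∎

On these programs, therefore, the loss $\nu[LP(PP)]-\nu[LP(\overline{QPP})]$ caused by quadrification is itself EXP-hard to estimate to the same accuracy.

**REMARK 1.** A superpolynomial lower bound holds already at polylogarithmic orders. Use the language from the proof of Corollary 1, and take $2^{\lceil\sqrt{|w|}\rceil}$ copies in the proof of Theorem 1. Then $\delta$ and the ratio of $\|\hat f\|$ to the gap are polylogarithmic in the number $N$ of variables, while polynomial time becomes time $2^{O(\sqrt{|w|})}$. Hence there is a constant $c$ such that no deterministic polynomial-time algorithm estimates $\nu[LP_\delta(f)]$ to within $\|f\|/(\log N)^c$ on all inputs with $\delta\le(\log N)^c$.

**REMARK 2.** We have not proved hardness for an error that is a constant fraction of $\|f\|$, and the results say nothing about a fixed order $\delta$. In our construction the threads must be longer than $D$, and the relative gap tends to zero as $D$ grows. Whether estimation to within $\varepsilon\|f\|$ is EXP-hard for some fixed $\varepsilon>0$ is left open.
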